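# A Size–Strength Trade-off for the Layered Cut Inequalities of the Time-Dependent Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we study how much of the strength of the All-k formulation of Godinho, Gouveia and Pesneau can be kept by a smaller model. That formulation has $O(n^4)$ inequalities and implies an exponential family of cut inequalities with right-hand side 1. We show that $O(\rho n^4)$ inequalities suffice to imply the same cuts with right-hand side $\rho\in[1/n,1]$. Our main result is a matching lower bound. For fixed $\gamma<1/3$, large $n$ and $n^{-\gamma}\le\rho\le1$, every linear formulation that implies these cuts has at least $\rho n^4/(\ln n)^C$ inequalities, where $C$ is an absolute constant. The additional variables are arbitrary, and no symmetry is assumed. Any smaller formulation gives a bound below $\rho$ on some instance with 0/1 costs for which both the optimal value and the All-k bound equal 1.

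## 1. Introduction

Let $V=\{1,\dots,n\}$ be the node set of a complete directed graph, with node 1 as the depot. In the Time-Dependent Travelling Salesman Problem (TDTSP), a tour pays $c^h_{ij}$ if its $h$-th arc is $(i,j)$, and we look for a cheapest tour. The formulation of Picard and Queyranne (1978), denoted by PQ, has a variable $z^h_{ij}$ for each arc and position, and $O(n^3)$ inequalities.

Godinho, Gouveia and Pesneau (2014) strengthen PQ by adding, for every customer $k$, an exact model of the circuits with $n$ arcs that visit $k$ once. Their model of this subproblem is smaller by a factor of order $n$ than that of Godinho, Gouveia and Magnanti (2008). The resulting All-k formulation has size $O(n^4)$, and it projects onto PQ together with a family of cuts called (Cut$_k$). It closes the gap on many of their test instances, but its size makes it hard to use. This raises two questions. Can another order of magnitude be saved? If not, how much strength must be given up for a given saving? Van Vyve and Wolsey (2006) study exchanges of this kind from the constructive side.

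Lower bounds on the size of formulations go back to Yannakakis (1991). Exponential bounds for the TSP polytope are due to Fiorini et al. (2015) and Rothvoß (2017). Braun et al. (2015) extend the framework to approximations, and Pelleriti and Pokutta (2026b) obtain exponential bounds for close approximations of the metric TSP. Such results do not decide whether a given compact model can be made smaller. The closest work concerns the spanning tree polytope. Pokutta (2026) shows that its $O(n^3)$ formulation is optimal among symmetric ones, and Pelleriti and Pokutta (2026a) show that it is optimal among all formulations up to a polylogarithmic factor. We know of no published lower bound for the cuts (Cut$_k$) with a weakened right-hand side.

We determine, up to a polylogarithmic factor, the size needed to imply these cuts with right-hand side $\rho$, when $\rho\ge n^{-\gamma}$ for a fixed $\gamma<1/3$. The answer is $\rho n^4$, and it is attained by merging the commodities of the All-k model into classes. The case $\rho=1$ shows that All-k itself has nearly optimal size. Section 2 gives the merged model and states the lower bound. Section 3 constructs the instances, and Sections 4 and 5 contain the proof. Two technical statements are proved in the Appendix.

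Several of our tools are borrowed. Addressing a table by an index and a sign is the pattern matrix construction of Sherstov (2011). The decomposition in Section 4 adapts ideas of Chan et al. (2016), Göös et al. (2016), Göös, Pitassi and Watson (2020) and Kothari et al. (2022). Hypercontractivity is applied to short messages as in Gavinsky et al. (2008). The last step uses the sortedness test of Ergün et al. (2000). Our contribution is the construction, and an argument that combines these tools without losing any power of $\rho$.

We write $v(F_L)$ for the linear programming bound of a formulation $F$. All estimates are for fixed $\gamma<1/3$ and for $n$ sufficiently large in terms of $\gamma$.

## 2. Formulations with a Given Strength – The Aggregated Model

The layered graph $G_{PQ}$ has nodes $1^1$, $1^{n+1}$ and $j^h$ for $j,h=2,\dots,n$. The variable $z^h_{ij}$ belongs to the arc $(i^h,j^{h+1})$. The PQ model requires $z$ to be a nonnegative unit flow from $1^1$ to $1^{n+1}$ that sends a total of one unit into the copies of each customer.

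Let $\delta^-(S)$ and $\delta^+(S)$ be the sets of arcs entering and leaving a node set $S$. Consider the inequalities

$$z(\delta^-(S))\ge\rho\qquad\text{for all } S \text{ with } k^2,\dots,k^n\in S \text{ and } 1^1,1^{n+1}\notin S.\tag{Cut$_k^\rho$}$$

By a *formulation* we mean a system of linear equations and inequalities, in $z$ and any further variables, such that the vector $z$ of every tour extends to a solution. The system does not depend on the costs. Its *size* is its number of inequalities, including bounds on variables. It has *strength* $\rho$ if it implies (Cut$_k^\rho$) for every $k\ne1$. By Proposition 5.2 of Godinho, Gouveia and Pesneau (2014), All-k has strength 1.

To obtain strength $\rho$, partition the customers into at most $2\rho n+1$ classes $B$, each with at most $\lfloor1/\rho\rfloor$ members. For every class, add to PQ a single flow $f^B$ on $G_{PQ}$, in the manner of Gavish and Graves (1978):

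$$f^B(\delta^-(j^h))-f^B(\delta^+(j^h))=\begin{cases}z(\delta^-(j^h))&j\in B\\0&j\notin B\end{cases}\qquad j,h=2,\dots,n,\tag{AG1}$$

$$0\le f^B\le|B|\,z.\tag{AG2}$$

**Proposition 2.1 –** For $1/n\le\rho\le1$, this aggregated model is a formulation of strength $\rho$ and size $O(\rho n^4)$.

*Proof:* On an arc of a tour, let $f^B$ be the number of nodes of $B$ that have not been visited when the arc is started. This satisfies (AG1) and (AG2).

Now take any solution, a set $S$ as in (Cut$_k^\rho$), and the class $B$ of $k$. Summing (AG1) over $S$ gives $f^B(\delta^-(S))\ge1$. By (AG2), $z(\delta^-(S))\ge1/|B|\ge\rho$. Each class contributes $O(n^3)$ inequalities. Δ

Our main result is the following.

**Proposition 2.2 –** There is an absolute constant $C$ with the following property. Fix $\gamma<1/3$, let $n$ be sufficiently large, and let $n^{-\gamma}\le\rho\le1$. For every formulation $F$ of size at most $\rho n^4/(\ln n)^C$, there are a customer $k$ and a set $S$ as in (Cut$_k^\rho$) such that the instance with cost 1 on $\delta^-(S)$ and cost 0 elsewhere satisfies

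$$\text{optimal value}=v(\text{All-k}_L)=1\qquad\text{and}\qquad v(F_L)<\rho.$$

Together with Proposition 2.1, this gives

**Corollary 2.1 –** In the same range of $n$ and $\rho$, the minimum size of a formulation of strength $\rho$ lies between $\rho n^4/(\ln n)^C$ and $O(\rho n^4)$.

We prove Proposition 2.2 with $C=720$, and make no attempt to reduce this value.

The aggregated model suggests the argument. Along a tour, the quantity $1-\rho f^B$ stays in $[0,1]$ and rises by $\rho$ when $k$ is visited. We extract a similar quantity from an arbitrary formulation. If there are few inequalities per arc, this quantity carries too little information to locate $k$. It must then rise in many parts of the tour, and so it cannot stay bounded.

## 3. A Family of Tours and Cuts

Set

$$m=\Big\lceil\frac{21}\rho\Big\rceil,\quad L=\Big\lceil\frac{(\ln n)^{25}}\rho\Big\rceil,\quad N=\Big\lfloor\frac n{10\ln n}\Big\rfloor,\quad K=\Big\lfloor\frac N{8m}\Big\rfloor,\quad W=\Big\lfloor\frac N{4mL}\Big\rfloor.$$

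**Nodes.** We divide the customers into three kinds:

i) $6N$ *boxes* of $\lceil\ln n\rceil$ nodes each, labelled by $\mathbb Z_3\times\{0,1\}\times\mathbb Z_N$;

ii) $2K$ *groups* of $m$ nodes each, labelled by $\mathbb Z_{2K}$;

iii) the remaining *idle* nodes, of which there are at least $N$.

**Stages.** Stage $h$ is layer $h+1$ of $G_{PQ}$, in which the $h$-th customer is visited. The first stages form $m$ consecutive *blocks*. A block starts with a single stage, called a *spacer*. It continues with $L$ *windows* of $W$ stages, each followed by a spacer, and ends with a *section* of $2K$ stages. The blocks occupy $H=m(1+L(W+1)+2K)\le N$ stages.

**Legs.** Our tours cross each block in $2L+2$ *legs*, in the order

$$\text{road, stop, road, stop, }\dots\text{, stop, road, delivery.}$$

A stop occupies one stage of its window, and a delivery occupies the section. The roads fill the remaining stages, so each road contains one spacer. We number all legs consecutively.

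Leg $v$ has a set of $N_v$ *indices*. A *pointer* of $v$ is a pair $(u,s)$ of an index and a bit. Each pointer has a *track*, which is the set of nodes of $G_{PQ}$ given in Table 3.1.

| Leg $v$ | Indices | $N_v$ | Track of $(u,s)$ |
|---|---|---|---|
| road | $u\in\mathbb Z_N$ | $N$ | box $(v\bmod3,\,s,\,u+h)$ at each stage $h$ of its spacer and of the adjacent windows |
| stop | $u=(q,h)$, with $q\in\mathbb Z_N$ and $h$ in its window | $NW$ | box $(v\bmod3,\,s,\,q)$ at stage $h$ |
| delivery | $u\in\{0,\dots,K-1\}$ | $K$ | group $h+2u+s$ at each stage $h$ of its section |

Table 3.1 – The tracks.

Only three consecutive legs can use a given window, so all tracks are pairwise disjoint. We record the estimates

$$K\ge n^{2/3},\qquad mLW\ge\frac N8,\qquad(1+80\ln n)\sum_v\frac1{N_v}\le n^{-1/3},\qquad\frac K{NW}=o\Big(\frac{\rho^2}{(\ln n)^4}\Big).\tag{P}$$

Indeed, up to polylogarithmic factors, $K$ is $\rho n$, the sum is $1/(\rho^2n)$, and $K/(NW)$ is $1/(\rho n)$. The estimates then follow from $\gamma<1/3$.

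**Tours.** Let $p$ assign a pointer $p_v=(u_v,s_v)$ to every leg. Let $\sigma$ assign the $m$ nodes of each group bijectively to the $m$ deliveries. The tour $(p,\sigma)$ follows the chosen tracks. In a group it takes the node that $\sigma$ assigns to the current delivery, and in a box it takes the first unused node. After stage $H$ it visits the remaining customers in increasing order.

We call $p$ *admissible* if no box runs out of nodes. For uniform $p$, condition on the stages of the stops. The number of visits to a box is then a sum of independent 0/1 variables, one per leg, with total mean at most $H/N\le1$. Hence $p$ is inadmissible with probability at most $6N/\lceil\ln n\rceil!\le1/n$.

**Cuts.** Let $k$ be a node of a group. Let $X$ consist of one *table* $X_v\in\{0,1\}^{N_v}$ for each leg. The set $S(k,X)$ consists of all copies of $k$, together with the tracks of all pointers $(u,s)$ of all legs $v$ for which $X_v(u)\oplus s=1$.

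Every tour enters $S(k,X)$. A tour that starts with $H$ idle nodes enters it exactly once, at $k$. The instance associated with $S(k,X)$ therefore has optimal value 1 and All-k bound 1.

Given $X$ and $p$, the *colour* of leg $v$ is $x_v=X_v(u_v)\oplus s_v$, and the vector $x$ is the *pattern*. For admissible $p$, define

$$\operatorname{sl}(k,X;p,\sigma)=\big(\text{number of times the tour }(p,\sigma)\text{ enters }S(k,X)\big)-\rho.$$

For inadmissible $p$, put $\operatorname{sl}=0$. Counting the maximal parts of the tour inside $S(k,X)$, we obtain

**Proposition 3.1 –** Let $p$ be admissible.

i) If the pattern is $0$, then $\operatorname{sl}=1-\rho$.

ii) If the pattern is the unit vector $e_j$ of a stop $j$, then $\operatorname{sl}=2-\rho$.

iii) If the pattern is $x^*$, equal to 0 on the deliveries and 1 elsewhere, then $\operatorname{sl}\le m+1$.

iv) If the pattern is $x^{ij}$, equal to 1 exactly on the legs $i,\dots,j$, and $k$ is visited in one of these legs, then $\operatorname{sl}=1-\rho$.

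For a pattern $x$, the distribution $\mathbb P_x$ chooses $k$, $p$ and $\sigma$ independently and uniformly. It then chooses $X$ uniformly among the tables that give pattern $x$. We write $\mathbb E_x$ for its expectation.

Let $\omega$ consist of $k$, $p$, $\sigma$ and the tables of the roads and deliveries. For a function $g(k,X;p,\sigma)$, let $g[x]$ be its average over those tables of the stops that give each stop $j$ the colour $x_j$. Thus $g[x]$ is a function of $\omega$, and it uses only the stop coordinates of $x$. If $x$ vanishes outside the stops, then $\mathbb E_0\,g[x]=\mathbb E_x\,g$.

## 4. Decomposing the Slack of a Small Formulation

From now on we suppose, for a contradiction, that a formulation of size $R\le\rho n^4/(\ln n)^{720}$ implies $z(\delta^-(S(k,X)))\ge\rho$ for all $k$ and $X$.

A *term* is a product $t=\alpha(k,X)\,\beta(p,\sigma)$ with $0\le\alpha\le1$ and $0\le\beta\le n$. Fix one solution of the formulation for each tour. By Farkas' lemma, the slack of each implied cut is a nonnegative combination of the constant 1 and the slacks of the $R$ inequalities. This is the argument of Yannakakis (1991). Put $\beta=0$ for inadmissible $p$, and scale each nonzero $\alpha$ to have maximum 1. Since $\operatorname{sl}\le n$, this writes $\operatorname{sl}$ as a sum of at most $R+1$ terms.

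A *core* of a term is a set of legs, each with a prescribed pointer and a prescribed colour, with two properties. The factor $\beta$ vanishes unless these legs have the prescribed pointers. The factor $\alpha$ vanishes unless the tables give these pointers the prescribed colours.

The term is *active* if $p$ has the prescribed pointers. A pattern *agrees* with the core if it has the prescribed colours. The next statement refines the terms so that they depend only mildly on the colours outside their cores.

**Proposition 4.1 –** We can write $\operatorname{sl}=r+\sum_{t\in\mathcal T}t$, where $r\ge0$ and $\mathcal T$ is a family of at most $(R+1)(\ln n)^{700}$ terms, each with a core, such that:

i) $\mathbb E_x\,r\le n^{-5}$ for every pattern $x$.

ii) If $x$ and $x'$ both agree with the core of $t$, then $\mathbb E_x\,t\le3\,\mathbb E_{x'}\,t+n^{-18}$.

iii) If $0$ agrees with the core of $t$, then
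$$\sum_j\mathbb E_0\big|t[e_j]-t[0]\big|\le(\ln n)^{22}\,\mathbb E_0\,t+n^{-9},$$
where $j$ ranges over the stops outside the core.

We also need the fact that a short description of the tables says little about the pattern.

**Proposition 4.2 –** Let $I$ be a set of legs with at least $N_0$ indices each. Let $a$ be a function of their tables with at most $e^D$ values, where $4D\le N_0$. Given the pointers, consider the two distributions of $a$ obtained from uniform tables conditioned on two fixed patterns on $I$. Their total variation distance, averaged over uniform pointers, is at most $2e^{-D}+6\sqrt{D/N_0}$.

Both propositions are proved in the Appendix.

## 5. Inequalities Satisfied by the Terms – The Lower Bound

Put

$$\varepsilon=(\ln n)^{-2},\qquad\tau=\lfloor K/(\ln n)^6\rfloor,\qquad D=12\,\tau\ln n.$$

The quantity $\varepsilon\tau N^3$ has order $\rho n^4/(\ln n)^{12}$. Our assumption on $R$ therefore gives

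$$|\mathcal T|\le\varepsilon\tau N^3/8\le n^4.\tag{T}$$

Fix a stop $j$. The terms whose core agrees with $e_j$ fall into four classes:

(a) the core does not contain $j$;

(b) the core contains $j$, and its other legs, if any, are deliveries;

(c) the core contains $j$, another leg that is not a delivery, and at least one more leg;

(d) the core is $\{j,v\}$, where $v$ is another leg that is not a delivery.

A term is in class (b), (c) or (d) for at most one $j$, since $j$ is then the only leg of colour 1 in its core. Let $T_j^-$ and $T_j^+$ be the sets of active terms of class (d) with $v<j$ and $v>j$, respectively. Note that $T_j^-$ depends only on the pointers of the legs up to $j$, and $T_j^+$ only on those from $j$ onwards. Define the following functions of $\omega$:

$$\varphi_j=\sum_{t\in T_j^-}t[e_j],\qquad\psi_j=\sum_{t\in T_j^+}t[e_j].$$

Under $\mathbb P_0$ both lie in $[0,2]$, by Proposition 3.1 ii). We say that $j$ is *regular* at $\omega$ if

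$$|T_j^-|+|T_j^+|\le\tau\qquad\text{and}\qquad\varphi_j+\psi_j\ge1-\rho/4.$$

**Proposition 5.1 –** At least half of the stops are regular with $\mathbb P_0$-probability at least $1-8\varepsilon$.

*Proof:* Draw $\omega$ from $\mathbb P_0$. If $p$ is admissible, then $\operatorname{sl}[e_j]-\operatorname{sl}[0]=1$. A term has $t[e_j]=0$ unless it is active and its core agrees with $e_j$. Hence

$$1\le\varphi_j+\psi_j+\sum_{t\text{ in (c)}}t[e_j]+\eta_j,\qquad\text{where}\quad\eta_j=r[e_j]+\sum_{t\text{ in (a)}}\big|t[e_j]-t[0]\big|+\sum_{t\text{ in (b)}}t[e_j].$$

Cores of class (a) agree with $0$, and cores of class (b) agree with $x^*$. Propositions 4.1 and 3.1 thus give

$$\sum_j\mathbb E_0\,\eta_j\le(\ln n)^{22}\,\mathbb E_0\operatorname{sl}+3\,\mathbb E_{x^*}\operatorname{sl}+1\le(\ln n)^{22}+3m+4\le m(\ln n)^{22}.$$

There are $mL$ stops. By Markov's inequality, the average of $\mathbb P_0(\eta_j>\rho/4)$ over the stops is at most $4/(\ln n)^3\le\varepsilon$.

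A term of class (d) is active with probability at most $1/(NW\cdot N)$. By (P) and (T), the average of $\mathbb E_0(|T_j^-|+|T_j^+|)$ is at most $8|\mathcal T|/N^3\le\varepsilon\tau$. The average probability that $|T_j^-|+|T_j^+|>\tau$ is therefore at most $\varepsilon$.

A term of class (c) is active with probability at most $1/(NW\cdot N\cdot K)$. The average probability that some such term is active is thus at most $\varepsilon\tau/K\le\varepsilon$. Finally, $p$ is inadmissible with probability at most $\varepsilon$.

If none of these four events occurs, $j$ is regular. So the average probability of not being regular is at most $4\varepsilon$, and the claim follows. Δ

The next statement goes in the opposite direction. Under $\mathbb P_0$, the node $k$ need not lie between the two stops, and the roads between them have colour 0. We show that a few terms cannot detect either fact.

**Proposition 5.2 –** Let $i<j$ be stops in different blocks. Then

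$$\mathbb P_0\big(|T_i^-|\le\tau,\ \ |T_j^+|\le\tau,\ \ \varphi_i+\psi_j>1-3\rho/4\big)\le3\varepsilon.$$

*Proof:* Write $x=x^{ij}$, and put

$$\varphi'=\sum_{t\in T_i^-}t[x],\qquad\psi'=\sum_{t\in T_j^+}t[x].$$

**Step 1 – Bounding $\varphi'+\psi'$.** Let $I$ be the set of roads and deliveries between $i$ and $j$, and let $d\in I$ be a delivery. Define $\mathbb P'$ in the same way as $\mathbb P_x$, except for the choice of $k$. We choose a group $q$ uniformly, and let $k$ be the node $k_q$ of that group which $\sigma$ assigns to $d$. The sets $T_i^-$ and $T_j^+$ are disjoint, so Proposition 3.1 iv) gives

$$\varphi'+\psi'\le1-\rho\qquad\text{with }\mathbb P'\text{-probability }1.$$

Fix the pointers of all stops, and the pointers and tables of the roads and deliveries outside $I$. These data have the same distribution under $\mathbb P'$, $\mathbb P_x$ and $\mathbb P_0$. They determine $T_i^-$ and $T_j^+$. Suppose that each of these sets has at most $\tau$ terms.

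For each such term $t=\alpha\beta$, we have $t[x]=\alpha[x]\,\beta$. Let $a$ be the list of the numbers $\alpha[x]$, and $b$ the list of the numbers $\beta$, all rounded down to multiples of $n^{-4}$. Then:

- $a$ is a function of $k$ and the tables of $I$;
- $b$ is a function of $\sigma$ and the pointers of $I$;
- each list has at most $(n^5+1)^{2\tau}\le e^D$ possible values;
- two outcomes with the same $(a,b)$ have values of $\varphi'+\psi'$ within $4n^{-2}$ of each other.

We first compare $\mathbb P'$ with $\mathbb P_x$. Fix also the pointers and tables of $I$, so that $(a,b)$ is a function of $(k,b)$. The distribution of $(k,b)$ under $\mathbb P_x$ is the product of its marginals under $\mathbb P'$. The relative entropy of the $\mathbb P'$ distribution with respect to this product is the average mutual information

$$\frac1{2K}\sum_q\mathrm I(k_q;b).$$

The $k_q$ are independent, so the sum is at most the entropy of $b$, which is at most $D$. By Pinsker's inequality, the two distributions of $(a,b)$ are at total variation distance at most $\sqrt{D/K}$.

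Next we compare $\mathbb P_x$ with $\mathbb P_0$. This time fix $k$ and $\sigma$. Then $a$ depends only on the tables of $I$, and $b$ only on the pointers of $I$. By Proposition 4.2 with $N_0=K$, the distance is at most $2e^{-D}+6\sqrt{D/K}$.

Since $\sqrt n\le D\le12K/(\ln n)^5$, the two distances add up to at most $\varepsilon$. So, except with $\mathbb P_0$-probability $\varepsilon$, the pair $(a,b)$ takes a value that is possible under $\mathbb P'$. In that case

$$\varphi'+\psi'\le1-\rho+4n^{-2}.$$

**Step 2 – Passing to $\varphi_i$ and $\psi_j$.** We work under $\mathbb P_0$. Let $I'$ be the set of stops after $i$. The patterns $e_i$ and $x$ coincide on the other stops, so we may draw the tables of those stops once for both patterns. Fix these tables, and fix all of $\omega$ except the pointers of $I'$. This determines $T_i^-$, and we suppose that $|T_i^-|\le\tau$.

Let $G=\sum_{t\in T_i^-}t$. Obtain $G'$ from $G$ by rounding each factor $\alpha$ down to a multiple of $n^{-4}$. Then $G-n^{-2}\le G'\le G$. The list of rounded factors is a function of the tables of $I'$ with at most $e^D$ values. Given the pointers, this list determines $G'$.

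Under the pattern $e_i$ we have $G\le2$, and hence $G\le\min(G',2)+n^{-2}$. Under any pattern, $\min(G',2)\le G$. We compare the two conditional means of $\min(G',2)$ by Proposition 4.2 with $N_0=NW$, and then average over the fixed data. This gives

$$\mathbb E_0\Big((\varphi_i-\varphi')^+\,\mathbf 1_{|T_i^-|\le\tau}\Big)\le n^{-2}+4e^{-D}+12\sqrt{D/(NW)}=o(\rho\varepsilon),$$

where the last step uses $D\le K$ and (P).

Hence the probability that $|T_i^-|\le\tau$ and $\varphi_i>\varphi'+\rho/10$ is at most $\varepsilon$. The same argument, applied to the stops before $j$, gives the corresponding bound for $\psi_j$. Since $4n^{-2}+\rho/5\le\rho/4$, the result follows from Step 1. Δ

We can now prove the main result.

*Proof of Proposition 2.2:* The stops given by Proposition 5.1 meet at least $m/2$ blocks. Choose one of them in each such block.

Let $i<j$ be chosen stops. By Propositions 5.1 and 5.2, except with probability $19\varepsilon$ we have both $\varphi_j+\psi_j\ge1-\rho/4$ and $\varphi_i+\psi_j\le1-3\rho/4$. Subtracting, we obtain

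$$\varphi_j\ge\varphi_i+\rho/2.\tag{M}$$

Place the chosen stops in a balanced binary search tree, so that each has at most $\log_2m$ ancestors. Call a stop *sound* if (M) holds for every pair formed by that stop and one of its ancestors, taken in increasing order. A stop fails to be sound with probability at most $19\varepsilon\log_2m\le1/2$. Hence some $\omega$ in the support of $\mathbb P_0$ has at least $m/4$ sound stops.

The lowest common ancestor of two sound stops lies between them or equals one of them. Therefore any two sound stops satisfy (M). All values $\varphi_j$ lie in $[0,2]$, so there are at most $4/\rho+1\le5/\rho$ sound stops. This contradicts $m\ge21/\rho$.

Consequently, the formulation has a solution with $z(\delta^-(S(k,X)))<\rho$ for some $k$ and $X$. By Section 3, the associated instance has optimal value 1 and All-k bound 1. Δ

## 6. Conclusion

We have shown that, for $\rho\ge n^{-\gamma}$ with fixed $\gamma<1/3$, implying the layered cuts with right-hand side $\rho$ takes $\rho n^4$ inequalities, up to a polylogarithmic factor. In this range, a polynomial saving on the size of the All-k model costs essentially the same factor in the worst-case bound. For these cuts, no choice of additional variables does substantially better than merging commodities.

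The result is asymptotic, and its constants give no information on instances of the sizes solved in practice. It concerns formulations fixed before the costs are known, so it does not limit cutting plane methods or the addition of commodities as they are needed. We have not settled the range from $\rho=1/n$ to about $n^{-1/3}$, or whether the logarithmic factor can be removed.

## References

A. Bonami, "Étude des coefficients de Fourier des fonctions de $L^p(G)$", Annales de l'Institut Fourier, 20, 335–402, 1970.

G. Braun, S. Fiorini, S. Pokutta and D. Steurer, "Approximation limits of linear programs (beyond hierarchies)", Mathematics of Operations Research, 40, 756–772, 2015.

S. O. Chan, J. R. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations", Journal of the ACM, 63(4), 2016.

F. Ergün, S. Kannan, R. Kumar, R. Rubinfeld and M. Viswanathan, "Spot-checkers", Journal of Computer and System Sciences, 60, 717–751, 2000.

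S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf, "Exponential lower bounds for polytopes in combinatorial optimization", Journal of the ACM, 62(2), 2015.

D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separation for one-way quantum communication complexity, with applications to cryptography", SIAM Journal on Computing, 38, 1695–1708, 2008.

B. Gavish and S. C. Graves, "The travelling salesman problem and related problems", Working Paper OR 078-78, MIT, 1978.

M. T. Godinho, L. Gouveia and T. Magnanti, "Combined route capacity and route length models for unit demand vehicle routing problems", Discrete Optimization, 5, 350–372, 2008.

M. T. Godinho, L. Gouveia and P. Pesneau, "Natural and extended formulations for the Time-Dependent Traveling Salesman Problem", Discrete Applied Mathematics, 164, 138–153, 2014.

M. Göös, S. Lovett, R. Meka, T. Watson and D. Zuckerman, "Rectangles are nonnegative juntas", SIAM Journal on Computing, 45(5), 2016.

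M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP", SIAM Journal on Computing, 49(4), 2020.

P. K. Kothari, R. Meka and P. Raghavendra, "Approximating rectangles by juntas and weakly exponential lower bounds for LP relaxations of CSPs", SIAM Journal on Computing, 51(2), 2022.

R. O'Donnell, "Analysis of Boolean Functions", Cambridge University Press, 2014.

N. Pelleriti and S. Pokutta, "A near-cubic lower bound on the extension complexity of the spanning tree polytope", arXiv:2612.14834, 2026a.

N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence", arXiv:2612.35578, 2026b.

J. C. Picard and M. Queyranne, "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling", Operations Research, 26, 86–110, 1978.

S. Pokutta, "(Approximate) symmetric extension complexity of the spanning tree polytope", arXiv:2606.17017, 2026.

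T. Rothvoß, "The matching polytope has exponential extension complexity", Journal of the ACM, 64(6), 2017.

A. A. Sherstov, "The pattern matrix method", SIAM Journal on Computing, 40(6), 2011.

M. Van Vyve and L. A. Wolsey, "Approximate extended formulations", Mathematical Programming, 105, 501–522, 2006.

M. Yannakakis, "Expressing combinatorial optimization problems by linear programs", Journal of Computer and System Sciences, 43, 441–466, 1991.

## Appendix

Here we prove Propositions 4.1 and 4.2.

**i) Fourier estimates**

Let $g$ be a function of some table entries, with values in $[0,1]$ and mean $\bar g$. For a set $J$ of entries, let $\hat g(J)$ be the mean of $g(X)\prod_{(v,u)\in J}(-1)^{X_v(u)}$.

The hypercontractive inequality (Bonami (1970); see O'Donnell (2014), Chapter 9) states that $\sum_J\lambda^{-|J|}\hat g(J)^2\le\|g\|_{1+1/\lambda}^2$ for $\lambda\ge1$. Since $0\le g\le1$, it gives

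$$\sum_J\lambda^{-|J|}\hat g(J)^2\le\bar g^{\,2\lambda/(\lambda+1)}.\tag{A1}$$

For a set $I$ of legs, put $U_I(p)=\{(v,u_v):v\in I\}$. The mean of $g$, given the pointers and the pattern $x$ on $I$, is

$$\sum_{J\subseteq U_I(p)}\hat g(J)\prod_{(v,u)\in J}(-1)^{x_v+s_v}.\tag{A2}$$

Let $\nu$ be a distribution of $p$ with density at most $n^{12}$ relative to the uniform one. Let $Z$ be the number of legs of $I$ on which two independent samples from $\nu$ have the same index. Put $\lambda=20\ln n$. We claim that, for $\kappa\in\{1,2\}$,

$$\mathbb E_{p\sim\nu}\sum_{\emptyset\ne J\subseteq U_I(p)}\kappa^{|J|}|\hat g(J)|\le e\,(\bar g+n^{-20})\Big((1+\kappa^2\lambda)^{40}\Pr(Z\ge1)+\frac1n\Big)^{1/2}.\tag{A3}$$

To see this, let $\nu(J)=\Pr_\nu(J\subseteq U_I(p))$. Then

$$\sum_{J\ne\emptyset}(\kappa^2\lambda)^{|J|}\nu(J)^2=\mathbb E(1+\kappa^2\lambda)^Z-1.$$

By Cauchy–Schwarz and (A1), the left side of (A3) is at most $\bar g^{\lambda/(\lambda+1)}$ times the square root of this quantity. Considering the cases $\bar g\ge n^{-20}$ and $\bar g<n^{-20}$ shows that $\bar g^{\lambda/(\lambda+1)}\le e(\bar g+n^{-20})$.

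Fixing the first sample gives $\Pr(Z\ge\ell)\le n^{12}(\sum_v1/N_v)^\ell$. By (P), the values $Z\ge40$ contribute at most $n^{12}\sum_{\ell\ge40}n^{-\ell/3}\le1/n$ to $\mathbb E(1+\kappa^2\lambda)^Z$. This proves (A3).

**ii) Construction of the terms, and proof of Proposition 4.1 i)**

Take one of the original terms $\alpha\beta$, and let $w=(\ln n)^{42}$. The *mass* of a set $Q$ of pointer vectors is the mean of $\beta(p,\sigma)\mathbf 1_{p\in Q}$ over uniform $(p,\sigma)$.

Start with the set $Q$ of all pointer vectors. While $Q$ has mass at least $n^{-10}$, remove a piece from it as follows. Begin with $Q'=Q$. As long as some leg that is not yet fixed has a pointer carrying at least a fraction $1/w$ of the mass of $Q'$, fix that pointer and restrict $Q'$ accordingly. When no such leg remains, remove $Q'$ from $Q$.

After $\ell$ pointers have been fixed, the mass of $Q'$ lies between $n^{-10}w^{-\ell}$ and $nK^{-\ell}$. Since $K\ge n^{2/3}$, the value $\ell=17$ is impossible. Each piece therefore removes at least a fraction $w^{-16}$ of the remaining mass. So there are at most $11w^{16}\ln n+1$ pieces, and each has mass at least $n^{-11}$.

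For each piece, restrict $\beta$ to $Q'$. Split $\alpha$ into at most $2^{16}$ parts, according to the table entries addressed by the fixed pointers. The resulting terms have the fixed legs as their cores, and there are at most $(\ln n)^{700}$ of them for each original term.

Let $r$ be the sum of the parts that are left over. The pair $(p,\sigma)$ is uniform under every $\mathbb P_x$, so $\mathbb E_x\,r\le(R+1)n^{-10}\le n^{-5}$.

**iii) Proof of Proposition 4.1 ii)**

Let $t=\alpha\beta$ be one of the new terms, let $\bar\beta$ be the mean of $\beta$, and let $I$ be the set of legs outside the core. Let $\nu$ be the distribution of $p$ proportional to the mean of $\beta$ over $\sigma$. Its density is at most $n/n^{-11}=n^{12}$. For $v\in I$, the distribution $\nu_v$ of the index $u_v$ satisfies $\nu_v(u)\le2/w$.

The relative entropies of the $\nu_v$ with respect to the uniform distributions sum to at most that of $\nu$, which is at most $12\ln n$. With $y_u=N_v\nu_v(u)$, the relative entropy of $\nu_v$ equals

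$$\frac1{N_v}\sum_u(y_u\ln y_u-y_u+1).$$

Every summand is nonnegative, and it is at least $y_u$ when $y_u\ge e^2$. The probabilities $\nu_v(u)\ge e^2/N_v$ therefore sum to at most $12\ln n$, over all $v$ and $u$. It follows that

$$\Pr(Z\ge1)\le\sum_{v\in I}\sum_u\nu_v(u)^2\le e^2\sum_v\frac1{N_v}+\frac{24\ln n}w=O\big((\ln n)^{-41}\big).$$

Let $g$ be the average of $\alpha$ over $k$, with the entries addressed by the core set to their prescribed values. If $x$ agrees with the core, then $\mathbb E_x\,t$ is $\bar\beta$ times the $\nu$-average of (A2). By (A3) with $\kappa=1$,

$$|\mathbb E_x\,t-\bar\beta\bar g|\le\tfrac12\bar\beta(\bar g+n^{-20}).$$

We apply this to $x$ and $x'$ and use $\bar\beta\le n$. This gives $\mathbb E_x\,t\le3\,\mathbb E_{x'}\,t+2n^{-19}$.

**iv) Proof of Proposition 4.1 iii)**

Let $I$ now be the set of stops outside the core. Fix $k$ and the tables of the roads and deliveries. Let $g$ be $\alpha$ as a function of the tables of the stops, with the entries addressed by the stops of the core set to their prescribed values. By (A2),

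$$\sum_{j\in I}\big|t[e_j]-t[0]\big|\le2\beta\,Y(p),\qquad\text{where}\quad Y(p)=\sum_{\emptyset\ne J\subseteq U_I(p)}2^{|J|}|\hat g(J)|.$$

For uniform $p$, the event $Y(p)>(\ln n)^{21}(\bar g+n^{-20})$ has probability at most $n^{-12}$. Otherwise, the uniform distribution conditioned on this event would contradict (A3) with $\kappa=2$.

The event depends only on the pointers of the stops. Under $\mathbb P_0$, these are uniform and independent of the data we fixed. On the event, the sum over $j$ is still at most $n^2$. Hence

$$\sum_{j\in I}\mathbb E_0\big|t[e_j]-t[0]\big|\le2(\ln n)^{21}\big(\mathbb E_0(\beta\bar g)+n^{-19}\big)+n^{-10}.$$

Finally, $\mathbb E_0(\beta\bar g)$ is the average of $\mathbb E_x\,t$ over all patterns $x$ that vanish outside $I$. All these patterns agree with the core. By Proposition 4.1 ii), $\mathbb E_0(\beta\bar g)\le3\,\mathbb E_0\,t+n^{-18}$, and the claim follows. Δ

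**v) Proof of Proposition 4.2**

We compare each of the two conditional distributions of $a$ with its unconditional distribution. Let $g$ be the indicator of one value of $a$, and let $g_p$ be its conditional mean (A2).

The bits $s_v$ are independent and uniform, so the summands in (A2) are orthogonal. By (A1) with $\lambda=N_0$,

$$\mathbb E_p(g_p-\bar g)^2\le\sum_{J\ne\emptyset}N_0^{-|J|}\hat g(J)^2\le\bar g^2\big(\bar g^{-2/(N_0+1)}-1\big).$$

If $\bar g\ge e^{-2D}$, the right side is at most $\bar g^2(e^{4D/N_0}-1)\le8\bar g^2D/N_0$. The values of $a$ with $\bar g<e^{-2D}$ have total probability at most $e^{-D}$.

The total variation distance is the sum of $(\bar g-g_p)^+$ over all values of $a$. Its average over the pointers is therefore at most $e^{-D}+3\sqrt{D/N_0}$. The triangle inequality completes the proof. Δ
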